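\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\HC}{\mathcal{H}}
\newcommand{\ZC}{\mathcal{Z}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\what}{\widehat{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmax}{\tau_{\max}}
\newcommand{\tmin}{\tau_{\min}}

\begin{document}
\title{Condition Numbers of Kernel-based Density Ratio Estimators\\
without Smoothed Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel M-estimators of a density ratio are computed by convex optimization,
whose speed and accuracy depend on the condition number of a random Hessian
matrix. Kanamori, Suzuki and Sugiyama (2009) bounded this condition number
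from both sides, with probability tending to one, by a technique taken from
smoothed analysis. In this paper, we give a simpler proof of their theorem.
All entries of the Hessian matrix agree up to a fixed factor, whatever the
samples and the loss function are. Hence the condition number is always at
least a constant times the sample size, and this already exceeds their lower
bound. The upper bound follows from the Cauchy--Schwarz inequality, with the
maximal curvature of the loss improved to its average. We also give short
proofs of their min-max theorem and of their convergence rate for the kernel
least-squares estimator.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many learning problems involve two probability densities only through their
ratio. Covariate shift adaptation \citep{shimodaira} and divergence estimation
\citep{nwj} are typical examples. The ratio can be fitted directly, with no
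estimate of either density, by \emph{kernel mean matching} \citep{huang}, by
\emph{M-estimators} derived from $f$-divergences \citep{nwj}, or by
\emph{unconstrained least-squares importance fitting} (uLSIF) \citep{ulsif}.

\citet{kss09}, hereafter KSS, introduced a kernel version of uLSIF, called
KuLSIF, and compared it with the other methods through the \emph{condition
number} of the Hessian matrix. They name this comparison as their main
contribution. It consists of a min-max evaluation and, as the principal result,
a two-sided probabilistic evaluation (their Theorems~4 and~5). The proof of the
latter controls the distributions of the two extreme eigenvalues separately, as
in the \emph{smoothed analysis} of \citet{sst}. The journal version
\citep{kss13} is also presented as an application of smoothed analysis, and we
know of no proof by another method. Theorem numbers and detailed comparisons
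below refer to the 2009 version.

In this paper, we show that no distribution of an eigenvalue is needed. One
random quantity controls every entry of the Hessian matrix from above and from
below, and it cancels in the condition number. The resulting proof of the
probabilistic evaluation consists of Lemma~\ref{lem:det} and the paragraph
following its proof. It uses only Rayleigh quotients and the Cauchy--Schwarz and
Markov inequalities. It also sharpens both bounds and removes one assumption.

For completeness, we also reprove the min-max evaluation and the convergence
rate of KuLSIF (their Theorem~1). KSS derived the rate from bracketing entropy
and empirical process theory; see also \citet{kss12}. Later analyses use
covariance operators and source conditions \citep{gizewski,nzp,zkp}, in the line
of \citet{cdv}. Our proof of the rate is a stripped-down form of that known
method, and we claim no new idea for it.

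Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:kulsif} states
the convergence rate. Section~\ref{sec:cond} contains the main proof and can be
read directly after Section~\ref{sec:setup}. Section~\ref{sec:conclusion}
concludes. The proofs of two supplementary results are placed in the appendices.

\section{Estimation of Density Ratio}\label{sec:setup}
We recall the estimators and the matrix to be analyzed, following KSS.

\subsection{Formulation and Notations}
Let $P$ and $Q$ be distributions on $\ZC$ with densities $p>0$ and $q$. The
ratio $w_0=q/p$ is to be estimated from independent samples
\[
 X_1,\ldots,X_n\sim P,\qquad Y_1,\ldots,Y_m\sim Q,
\]
whose empirical distributions are $P_n$ and $Q_m$. We write $\|\cdot\|_P$ for the
norm of $L_2(P)$, $n\wedge m$ for $\min\{n,m\}$, and $\one$ for
$(1,\ldots,1)^\top\in\Real^n$. The model is a reproducing kernel Hilbert space
(RKHS) $\HC$ with kernel $k$. The Gram matrix $(k(X_i,X_j))_{i,j=1}^n$ is denoted
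by $K$.

For a symmetric positive definite matrix $A$, let $\tmax(A)$ and $\tmin(A)$ be
the extreme eigenvalues, that is, the maximum and the minimum of $a^\top Aa$ over
unit vectors $a$. The condition number is $\kappa(A)=\tmax(A)/\tmin(A)$.

\subsection{M-estimator and Its Hessian Matrix}
Let $\psi$ be convex and twice differentiable, and let $\lambda=\lambda_{n,m}>0$.
The M-estimator of $w_0$ is $\psi'(\what)$, where $\what$ solves
\begin{equation}\label{eq:loss}
 \min_{w\in\HC}\ \int\psi(w)\,dP_n-\int w\,dQ_m+\frac{\lambda}{2}\|w\|_\HC^2 .
\end{equation}
Setting the gradient to zero shows that the solution has the form
\[
 w=\sum_{i=1}^n\alpha_ik(\cdot,X_i)+\frac{1}{m\lambda}\sum_{j=1}^mk(\cdot,Y_j).
\]
As a function of $\alpha\in\Real^n$, the objective has the Hessian matrix
\begin{equation}\label{eq:hessian}
 H_{\psi,w}=\frac1nK\,\mathrm{diag}(d_1,\ldots,d_n)\,K+\lambda K,
 \qquad d_i=\psi''(w(X_i))\ge0 .
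\end{equation}
The objective in \eqref{eq:loss} is strictly convex and symmetric in
$X_1,\ldots,X_n$. Thus $\what$ is unique and is unchanged when these samples are
permuted. In particular, the variables $\psi''(\what(X_i))$, $i=1,\ldots,n$, have
a common distribution.

\section{Kernel uLSIF}\label{sec:kulsif}
KuLSIF is the estimator \eqref{eq:loss} with $\psi(z)=z^2/2$, possibly truncated
to $\what_+=\max\{\what,0\}$. Its Hessian matrix
\[
 H_{\mathrm{KuLSIF}}=\frac1nK^2+\lambda K
\]
is the same at every $w$. Its statistical accuracy is described as follows.

\begin{theorem}[Convergence Rate; Theorem~1 of KSS]\label{thm:rate}
Let $k$ be a Gaussian kernel on a compact set $\ZC\subset\Real^r$, and let
$w_0\in\HC$. If $\lambda\to0$ and $\lambda^{-1}=O((n\wedge m)^{1-\delta})$ for
some $0<\delta<1$ as $n,m\to\infty$, then KuLSIF satisfies
\[
 \|\what_+-w_0\|_P\le\|\what-w_0\|_P=O_p(\lambda^{1/2}).
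\]
\end{theorem}

Appendix~\ref{app:rate} gives a proof from the power series of the exponential
function and two variance computations. It needs no entropy bound, exponential
concentration inequality or source condition. The theorem is not used in the next
section.

\section{Condition Number Analysis of M-Estimators}\label{sec:cond}
We treat the worst case over $w$ first, and then the random Hessian matrix at the
solution $\what$.

\subsection{Min-max Evaluation}

\begin{theorem}[Min-max Evaluation; Theorem~4 of KSS]\label{thm:minmax}
If $K$ is non-singular, then
\[
 \inf_\psi\ \sup_{w\in\HC}\ \kappa(H_{\psi,w})=\kappa(H_{\mathrm{KuLSIF}}),
\]
where $\psi$ ranges over the convex $C^2$ functions with $\psi''(1)=1$.
\end{theorem}
\begin{proof}
The function $w=\sum_i(K^{-1}\one)_i\,k(\cdot,X_i)$ equals $1$ at every $X_i$. For
this $w$, each admissible $\psi$ gives $H_{\psi,w}=H_{\mathrm{KuLSIF}}$. Hence
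each supremum is at least $\kappa(H_{\mathrm{KuLSIF}})$, and $\psi(z)=z^2/2$
attains this value.
\end{proof}

KSS assume in addition that $\HC$ is universal. They approximate the constant
function $1$ on $\ZC$ and pass to the limit by continuity of eigenvalues. The
proof above keeps their idea, but interpolation makes both the assumption and the
limit unnecessary.

\subsection{Probabilistic Evaluation}\label{sec:prob}
Let $H=H_{\psi,\what}$, so that $d_i=\psi''(\what(X_i))$ in \eqref{eq:hessian}.
We put
\[
 \bar d=\frac1n\sum_{i=1}^nd_i,\qquad T_n=\max_{1\le i\le n}d_i,\qquad
 F_n(t)=\Pr(T_n\le t).
\]
The main theorem is the following.

\begin{theorem}[Probabilistic Evaluation; Theorem~5 of KSS]\label{thm:main}
Let $K$ be almost surely positive definite, and let the kernel satisfy
\begin{equation}\label{eq:kernel}
 \sqrt{\varepsilon}\le k(x,x')\le1,\qquad x,x'\in\ZC,
\end{equation}
for some $\varepsilon>0$. Let $E[\psi''(\what(X_1))]\le M$ for a constant $M$ and
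all large sample sizes, and let $s_n$ and $t_n$ be sequences with
\[
 s_n\to\infty,\qquad F_n(s_n)\to0,\qquad F_n(t_n)\to1 .
\]
Then, for every $\nu>0$,
\begin{equation}\label{eq:main}
 \lim_{n\to\infty}\Pr\left(s_n^{1-\nu}\le\kappa(H)\le
 \kappa(K)\Big(1+\frac{t_n}{\lambda}\Big)\right)=1 .
\end{equation}
\end{theorem}

KSS also assume that $\lambda_{n,m}$ has a finite limit, which we do not need. We
deduce the theorem from an inequality that involves no probability.

\begin{lemma}[Deterministic Bound]\label{lem:det}
Let $K$ be positive definite with entries in $[\sqrt{\varepsilon},1]$. For any
$d_1,\ldots,d_n\ge0$ and $\lambda>0$, the matrix
$H=\frac1nK\,\mathrm{diag}(d_1,\ldots,d_n)K+\lambda K$ satisfies
\[
 \varepsilon n\le\kappa(H)\le\kappa(K)\Big(1+\frac{\bar d}{\lambda}\Big).
\]
\end{lemma}
\begin{proof}
Put $c=\bar d+\lambda$. The Cauchy--Schwarz inequality for the inner product
defined by $K$ gives $(Ka)_i^2\le K_{ii}\,a^\top Ka\le a^\top Ka$ for all
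$a\in\Real^n$. Since $a^\top Ha=\frac1n\sum_id_i(Ka)_i^2+\lambda a^\top Ka$, we get
\[
 \lambda\,a^\top Ka\le a^\top Ha\le c\,a^\top Ka .
\]
Thus $H$ is positive definite and $\kappa(H)\le\kappa(K)\,c/\lambda$.

Next, the entry
\[
 H_{ij}=\sum_{\ell=1}^n\frac{d_\ell}{n}K_{i\ell}K_{\ell j}+\lambda K_{ij}
\]
is a combination of numbers in $[\varepsilon,1]$ with non-negative weights of sum
$c$. Hence $\varepsilon c\le H_{ij}\le c$, and
\begin{equation}\label{eq:rayleigh}
 \tmax(H)\ge\frac{\one^\top H\one}{n}\ge\varepsilon nc,\qquad
 \tmin(H)\le H_{11}\le c .
\end{equation}
Dividing gives $\kappa(H)\ge\varepsilon n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:det} applies almost surely. Since $\bar d\le T_n$, the upper bound
in \eqref{eq:main} holds with probability at least $F_n(t_n)$, which tends to one.
The $d_i$ are non-negative and identically distributed, so Markov's inequality
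gives
\[
 s_n\,(1-F_n(s_n))\le E[T_n]\le E[d_1+\cdots+d_n]\le nM
\]
for large sample sizes. Thus $s_n=O(n)$, and $s_n^{1-\nu}=o(n)$ because
$s_n\to\infty$. Eventually, therefore,
$s_n^{1-\nu}\le\varepsilon n\le\kappa(H)$ holds almost surely.
\end{proof}

\begin{remark}[Comparison with the Original Proof]
The estimates $\lambda\tmin(K)\le\tmin(H)\le\bar d+\lambda$ already appear in the
proof of Lemma~3 of KSS, and our upper bound is a small refinement of theirs. The
essential change is in the lower bound. KSS test $H$ on a column of $K$ and keep
only one of the $n$ terms carrying the weights $d_i$. This gives
\[
 \kappa(H)\ge\frac{\varepsilon T_n}{\bar d+\lambda},
\]
a ratio of two dependent random variables. They then bound a tail of each, join
the two bounds through a free threshold, and choose the threshold as a function of
$n$. In \eqref{eq:rayleigh} all terms are kept. The numerator becomes a multiple
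of the denominator, and these steps disappear. Markov's inequality serves only to
check that the stated bound $s_n^{1-\nu}$ is weaker than $\varepsilon n$.
\end{remark}

\begin{remark}[Sharper Form]
Since $\Pr(\bar d>u)\le M/u$, Lemma~\ref{lem:det} yields
\[
 \lim_{n\to\infty}\Pr\left(\varepsilon n\le\kappa(H)\le
 \kappa(K)\Big(1+\frac{u_n}{\lambda}\Big)\right)=1
\]
for every sequence $u_n\to\infty$, however slowly it grows. This form also covers
KuLSIF, for which $T_n=1$ and no sequence $s_n$ exists. In particular, the lower
bound in \eqref{eq:main} does not by itself distinguish other M-estimators from
KuLSIF, because $\kappa(H_{\mathrm{KuLSIF}})\ge\varepsilon n$ as well.
\end{remark}

The same estimates show that the average $\bar d$ is the right quantity in the
upper bound, up to a constant factor, whenever $T_n=O(n\lambda)$.

\begin{proposition}[Tightness of the Upper Bound]\label{prop:tight}
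In the setting of Lemma~\ref{lem:det},
\[
 \kappa(H)\ge\frac{\varepsilon}{1+T_n/(n\lambda)}\cdot
 \kappa(K)\Big(1+\frac{\bar d}{\lambda}\Big).
\]
\end{proposition}

See Appendix~\ref{app:tight} for the proof.

\begin{example}
As in Example~1 of KSS, let $d_1,\ldots,d_n$ be independent with
$\Pr(d_i>t)=t^{-\gamma}$ for $t\ge1$, and let $\gamma>1$. Their bounds, for small
$\eta,\nu>0$, are
\[
 n^{(1-\eta)(1-\nu)/\gamma}\le\kappa(H)\le
 \kappa(K)\big(1+\lambda^{-1}n^{(1+\eta)/\gamma}\big).
\]
Lemma~\ref{lem:det} and the law of large numbers give
\[
 \varepsilon n\le\kappa(H)\le
 \kappa(K)\Big(1+\lambda^{-1}\Big(\frac{\gamma}{\gamma-1}+o_p(1)\Big)\Big).
\]
Moreover, $T_n=O_p(n^{1/\gamma})$ by the union bound. If
$\lambda n^{1-1/\gamma}\to\infty$, Proposition~\ref{prop:tight} shows that the
last upper bound is attained up to the factor $\varepsilon-o_p(1)$.
\end{example}

\section{Conclusions}\label{sec:conclusion}
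We derived the probabilistic evaluation of KSS from the inequality
$\varepsilon n\le\kappa(H)\le\kappa(K)(1+\bar d/\lambda)$, which holds for every
sample with a non-singular Gram matrix. The linear growth comes from the condition
\eqref{eq:kernel} on the kernel and is shared by all M-estimators. The loss
function enters the upper bound only through its average curvature on the samples.
We also obtained the min-max evaluation by interpolation, and the convergence rate
of KuLSIF from second moments.

\appendix
\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
We use the effective dimension \citep{zhang,cdv} and the operator form of KuLSIF
\citep{gizewski,nzp}. Write $k_x=k(\cdot,x)$, so that $\|k_x\|_\HC=1$, and let
$k_x\otimes k_x$ be the operator $v\mapsto v(x)k_x$. Define
\[
 C=\int k_x\otimes k_x\,P(dx),\qquad \mu=\int k_y\,Q(dy),\qquad
 S=(C+\lambda I)^{-1/2},
\]
and define $C_n$ and $\mu_m$ likewise from $P_n$ and $Q_m$. Then
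$\langle v,Cv\rangle_\HC=\|v\|_P^2$ and $\mu=Cw_0$. The effective dimension is
\[
 \NC(\lambda)=\int\|Sk_x\|_\HC^2\,P(dx)
 =\mathrm{Tr}\big(C(C+\lambda I)^{-1}\big).
\]

\begin{lemma}\label{lem:dim}
For a Gaussian kernel on a compact subset of $\Real^r$ and any $0<\delta<1$, we
have $\NC(\lambda)=O(\lambda^{-\delta})$.
\end{lemma}
\begin{proof}
After rescaling, $k(x,x')=e^{-\|x-x'\|^2/2}$ and $\ZC\subset[-R,R]^r$. Expanding
$e^{x^\top x'}$ gives the well-known formula \citep{shs}
\[
 k(x,x')=\sum_{a\in\{0,1,\ldots\}^r}e_a(x)e_a(x'),\qquad
 e_a(x)=e^{-\|x\|^2/2}\prod_{j=1}^r\frac{x_j^{a_j}}{\sqrt{a_j!}} .
\]
Hence $k_x\mapsto(e_a(x))_a$ embeds $\HC$ isometrically in $\ell^2$. Extend $C$ by
zero on the orthogonal complement of $\HC$, which leaves $\NC(\lambda)$ unchanged.
Its diagonal entries are $C_{aa}=\|e_a\|_P^2\le\prod_jR^{2a_j}/a_j!$. The operator
$C(C+\lambda I)^{-1}$ is dominated by both $I$ and $C/\lambda$, and
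$\min\{1,t\}\le t^\delta$ for $t\ge0$. Therefore
\[
 \NC(\lambda)\le\sum_a\min\Big\{1,\frac{C_{aa}}{\lambda}\Big\}
 \le\lambda^{-\delta}
 \bigg(\sum_{\ell=0}^\infty\Big(\frac{R^{2\ell}}{\ell!}\Big)^\delta\bigg)^r .
\]
The series converges by the ratio test.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $A$ be the Hilbert--Schmidt norm of $S(C-C_n)$, and let
$B=\|S(\mu_m-\mu)\|_\HC$. Each is the norm of a centered average of i.i.d.\
elements of a Hilbert space. Bounding variances by second moments, and using
$dQ=w_0\,dP$ with $w_0\le\|w_0\|_\HC$, we find
\[
 E[A^2]\le\frac{\NC(\lambda)}{n},\qquad
 E[B^2]\le\frac{\|w_0\|_\HC\,\NC(\lambda)}{m}.
\]
By Lemma~\ref{lem:dim},
$\NC(\lambda)/\lambda=O(\lambda^{-1-\delta})=O((n\wedge m)^{1-\delta^2})$. Thus
both $A$ and $B$ are $o_p(\lambda^{1/2})$.

The gradient of \eqref{eq:loss} vanishes at $\what$, that is,
$(C_n+\lambda I)\what=\mu_m$. For $u=\what-w_0$, this reads
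\begin{equation}\label{eq:error}
 (C+\lambda I)u=(C-C_n)(w_0+u)+(\mu_m-\mu)-\lambda w_0 .
\end{equation}
Let $\rho=\|(C+\lambda I)^{1/2}u\|_\HC$, so that
$\rho^2=\|u\|_P^2+\lambda\|u\|_\HC^2$. Apply $S$ to \eqref{eq:error} and take
norms. Since $\|S\|\le\lambda^{-1/2}$ and $\|u\|_\HC\le\lambda^{-1/2}\rho$,
\[
 \rho\le A\big(\|w_0\|_\HC+\lambda^{-1/2}\rho\big)+B+\lambda^{1/2}\|w_0\|_\HC .
\]
The coefficient of $\rho$ on the right is $o_p(1)$. Hence
\[
 \|\what-w_0\|_P\le\rho\le\big(\|w_0\|_\HC+o_p(1)\big)\lambda^{1/2}.
\]
Finally, $|\what_+-w_0|\le|\what-w_0|$ pointwise, because $w_0\ge0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}
\begin{proof}
Let $v$ be a unit eigenvector of $K$ for the eigenvalue $\tau=\tmin(K)$. Since
$\tau\le K_{11}\le1$,
\[
 \tmin(H)\le v^\top Hv=\frac{\tau^2}{n}\sum_{i=1}^nd_iv_i^2+\lambda\tau
 \le\Big(\frac{T_n}{n}+\lambda\Big)\tmin(K).
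\]
Since $\tmax(K)\le\mathrm{Tr}\,K\le n$, the first estimate in \eqref{eq:rayleigh}
gives $\tmax(H)\ge\varepsilon(\bar d+\lambda)\,\tmax(K)$. The quotient of these two
bounds is the claimed inequality.
\end{proof}

\end{document}
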